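# Greedy Equivalence Search Is Causally Sound With Hidden Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we determine what Greedy Equivalence Search (GES) learns when some variables are hidden. We show that if a DAG over the observed variables is an independence map of a DAG with hidden and selection variables, then covered edge reversals and edge deletions transform it into an independence map that follows the true causal order. Meek's Conjecture, proved by Chickering (2002), is the special case in which everything is observed. It follows that, under faithfulness and in the limit of large samples, every arrowhead returned by the unmodified algorithm is correct: if the output contains $X\to Y$, then $Y$ is a cause neither of $X$ nor of selection. In the absence of selection, the output also minimizes the largest parent set and the treewidth over all Bayesian networks that can represent the distribution. Finally, we give necessary and sufficient conditions for the output to guarantee that an edge is unconfounded, that an edge is a direct cause, and that a causal effect computed from it is the true effect.

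## 1. Introduction

Score-based search is one of the standard ways to learn causal structure from observational data. Its main justification is the result of Chickering (2002), conjectured by Meek (1997), that any DAG can be turned into any of its independence maps by edge additions and covered edge reversals. As a consequence, GES recovers the generative equivalence class from enough data whenever the generative distribution has a perfect map that is a DAG over the observed variables.

Real domains nearly always contain unmeasured common causes, and then such a perfect map need not exist. Chickering (2002) observes that GES still ends at a minimal independence map, and concludes by asking whether more can be said. Chickering and Meek (2002) develop this minimality guarantee and show that the result need not have the fewest parameters. Nielsen, Kočka and Peña (2003) study the many local optima that can arise, and Chickering, Heckerman and Meek (2004) prove that finding the smallest model is NP-hard. These results leave open whether a local optimum has any causal meaning. For all they say, one hidden variable could trap the search in a state where distant edges point from effects to causes.

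We prove that this cannot happen. Whatever the number and location of the hidden variables, *every* minimal class contains a DAG whose ordering agrees with the true causal order. The proof is constructive: we apply insertion sort to the variables, and show that each exchange either involves no edge or reverses a covered edge. When nothing is hidden, the argument is a short proof of Meek's Conjecture, with Chickering's bound on the number of operations. When variables are hidden, it gives the following guarantees, the last three in the absence of selection.

1. Every arrowhead in the output is causally correct.
2. The output is exactly the independence model of a DAG obtained by adding edges to the generative DAG.
3. Every family in the output is contained in a family of every Bayesian network that can represent the distribution.
4. A simple test on the output decides whether a causal effect computed from it is valid under arbitrary confounding.

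To our knowledge, the causal guarantees previously available for DAG search in this setting concern particular configurations. Mani, Spirtes and Cooper (2006) show that a best-scoring "Y structure" on four variables identifies an unconfounded causal edge. Ogarrio, Spirtes and Ramsey (2016) show that GES retains all true adjacencies, and that it correctly classifies those of its unshielded triples whose adjacencies are true. They then correct the output using the FCI algorithm (Spirtes, Glymour and Scheines, 2000). Ramsey, Andrews and Spirtes (2025) report good empirical results from a heuristic that simply reads a learned DAG as an ancestral graph. The second guarantee above supplies a precise sense in which this reading is sound. A different approach is to search over ancestral graphs directly (e.g., Bernstein, Saeed, Squires and Uhler, 2020). Our results require no change to the search space or the score.

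Section 2 gives notation and the known results that we use. Section 3 presents the transformation theorem, and Section 4 applies it to GES. Section 5 shows how to read causal conclusions from the output, Section 6 gives examples, and Section 7 concludes. The longer proofs are in the appendices.

## 2. Background and Notation

Upper-case letters denote variables, bold letters denote sets, and calligraphic letters denote graphs and equivalence classes. The parents of $Y$ in $\mathcal H$ are $\mathbf{Pa}^{\mathcal H}_Y$, and the *family* of $Y$ is $\mathbf{Fa}^{\mathcal H}_Y=\mathbf{Pa}^{\mathcal H}_Y\cup\{Y\}$.

### 2.1 DAG Models With Hidden Variables

The *generative DAG* $\mathcal G$ has observed nodes $\mathbf O$, hidden nodes $\mathbf L$, and selection nodes $\mathbf S$. Selection nodes have no children, and the data are sampled conditional on fixed values for them. We write $\mathbf{An}(\mathbf A)$ for the set consisting of $\mathbf A$ and its ancestors in $\mathcal G$.

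A node $X$ is a *cause* of $Y\ne X$ if $\mathcal G$ has a directed path from $X$ to $Y$. For observed $X$ and $Y$, we call $X$ a *direct cause* of $Y$ if some such path has only hidden interior nodes. Let $\mathbf L_Y$ be the set of hidden nodes that have a directed path to $Y$ with only hidden interior nodes. Distinct observed nodes $X$ and $Y$ are *confounded* if $\mathbf L_X\cap\mathbf L_Y\neq\emptyset$.

For disjoint subsets of $\mathbf O$, we write $\mathbf A\perp_{\mathcal G}\mathbf B\mid\mathbf C$ if $\mathbf C\cup\mathbf S$ d-separates $\mathbf A$ from $\mathbf B$. These statements are the *observed independences* of $\mathcal G$.

The *moral graph* of a DAG is the undirected graph that joins every two nodes belonging to a common family. Let $\mathcal M(\mathbf A)$ be the moral graph of the subgraph of $\mathcal G$ induced by $\mathbf{An}(\mathbf A\cup\mathbf S)$. By the criterion of Lauritzen, Dawid, Larsen and Leimer (1990), $\mathbf A\perp_{\mathcal G}\mathbf B\mid\mathbf C$ holds if and only if every path between $\mathbf A$ and $\mathbf B$ in $\mathcal M(\mathbf A\cup\mathbf B\cup\mathbf C)$ meets $\mathbf C\cup\mathbf S$.

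Two nodes of a set $\mathbf A\subseteq\mathbf O$ are *linked in* $\mathbf A$ if they are joined in $\mathcal M(\mathbf A)$ by a path with no interior node in $\mathbf A\cup\mathbf S$. Equivalently, they are not separated by the rest of $\mathbf A$. Allowing the path to repeat nodes does not change the definition.

### 2.2 Equivalence and Independence Maps

Two DAGs over $\mathbf O$ are *equivalent* if they have the same d-separations. This happens exactly when they share their skeleton and v-structures (Verma and Pearl, 1991). An edge $X\to Y$ is *covered* if $\mathbf{Pa}_Y=\mathbf{Fa}_X$. Reversing a covered edge gives an equivalent DAG, and any two equivalent DAGs are connected by such reversals (Chickering, 1995).

A DAG $\mathcal H$ over $\mathbf O$ is an *independence map* of $\mathcal G$, written $\mathcal G\le\mathcal H$, if every d-separation of $\mathcal H$ is an observed independence of $\mathcal G$. An equivalence class $\mathcal E$ is *minimal for* $\mathcal G$ if its members are independence maps of $\mathcal G$, and no member remains one after an edge is deleted.

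For an ordering $\pi$ of $\mathbf O$, let $\mathbf{Pre}_Y$ be the set of nodes that precede $Y$. Let $\mathcal G_\pi$ be the DAG over $\mathbf O$ in which the parents of $Y$ are the nodes linked to $Y$ in $\mathbf{Pre}_Y\cup\{Y\}$. This is the usual boundary DAG of the ordering.

**Lemma 1 (Pearl, 1988)** *A DAG over $\mathbf O$ whose edges all point forward in $\pi$ is an independence map of $\mathcal G$ if and only if it contains every edge of $\mathcal G_\pi$.*

### 2.3 Completed PDAGs

An edge is *compelled* if it has the same direction throughout its equivalence class, and *reversible* otherwise. The *completed PDAG* $\mathcal P$ of a class directs the compelled edges and leaves the others undirected. Thus $\mathbf{Pa}^{\mathcal P}_Y$ is the set of compelled parents of $Y$. A path is *semi-directed* if each of its edges is undirected or points forward. The following facts are standard; see Andersson, Madigan and Perlman (1997) and Lemmas 35 and 36 of Chickering (2002).

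**Lemma 2** *Call an orientation of an undirected graph* perfect *if it has no directed cycle and no v-structure.*

1. *No semi-directed cycle of $\mathcal P$ contains a directed edge.*
2. *The endpoints of an undirected edge of $\mathcal P$ have the same parents in $\mathcal P$.*
3. *The members of the class are exactly the DAGs obtained by choosing a perfect orientation of each undirected component of $\mathcal P$.*
4. *If a graph has a perfect orientation, then any ordering of any clique can be extended to an ordering of the graph that starts with that clique and induces a perfect orientation.*

## 3. Meek's Conjecture With Hidden Variables

When variables are hidden, no DAG over $\mathbf O$ need have the same independences as $\mathcal G$, so the transformation needs a different target. We use the DAGs $\mathcal G_\pi$ whose orderings respect causation.

**Definition 3** *A node $Y$ is* misplaced *in an ordering of $\mathbf O$ if it is preceded by a node $Z\notin\mathbf{An}(\mathbf S)$ such that $Y\in\mathbf{An}(\{Z\}\cup\mathbf S)$. An ordering with no misplaced node is* causal.

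If $\mathbf S=\emptyset$, an ordering is causal when every cause precedes its effects. In general, a causal ordering starts with the observed causes of selection, in any order, and lists the remaining nodes with causes before effects. Our main result is the following.

**Theorem 4** *Let $\mathcal G$ be any generative DAG, and let $\mathcal H$ be any DAG over $\mathbf O$ with $\mathcal G\le\mathcal H$. Then there are a causal ordering $\pi$ and a sequence of edge reversals and deletions that transforms $\mathcal H$ into $\mathcal G_\pi$, such that:*

1. *only covered edges are reversed;*
2. *every intermediate graph is a DAG and an independence map of $\mathcal G$;*
3. *no edge is reversed more than once.*

The sequence is produced by the algorithm in Figure 1. The algorithm consults $\mathcal G$, so it is a device for the proof and is never run on data.

> **Algorithm SORT-CAUSES**$(\mathcal G,\mathcal H)$
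>
> 1. Let $\pi$ be any topological ordering of $\mathcal H$.
> 2. Delete from $\mathcal H$, one at a time, the edges that are not in $\mathcal G_\pi$.
> 3. **If** $\pi$ is causal, **Return** $\mathcal H$.
> 4. Let $Y$ be the first misplaced node, and let $W$ be the node just before it.
> 5. **If** $\mathcal H$ contains $W\to Y$, reverse that edge.
> 6. Exchange $W$ and $Y$ in $\pi$, and go to Step 2.

*Figure 1: Algorithm that sorts an independence map into a causal order.*

For example, let $\mathcal G$ be $X\to C\leftarrow U\to Y\leftarrow D$ with $U$ hidden, and let $\mathcal H$ be the complete DAG with ordering $(C,X,Y,D)$. At first nothing can be deleted. The first misplaced node is $X$, so the algorithm reverses $C\to X$. The next is $D$, so it reverses $Y\to D$, after which it deletes $X\to D$ and $C\to D$. The ordering $(X,C,D,Y)$ is causal, and the algorithm stops.

The heart of the proof, given in Appendix A, is that the edge in Step 5 is always covered. Because $Y$ is misplaced, it is an ancestor of the earlier nodes or of selection. Marginalizing it therefore passes all of its dependencies on to $W$. Because $Y$ is the *first* misplaced node, $W$ is a sink of the relevant ancestral subgraph. Conditioning on $W$ therefore passes all of its dependencies on to $Y$. Each argument gives one inclusion between the parent sets, and neither cares whether the unconditioned nodes are hidden or merely later in the ordering.

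**Corollary 5 (Chickering, 2002)** *Suppose that $\mathbf L=\mathbf S=\emptyset$ and $\mathcal G\le\mathcal H$. Suppose that $\mathcal H$ has $m$ adjacencies absent from $\mathcal G$, and that $r$ shared edges differ in direction. Then at most $r+2m$ edge additions and covered edge reversals transform $\mathcal G$ into $\mathcal H$, and $\mathcal H$ is an independence map of every intermediate DAG.*

**Proof:** Here $\mathcal G_\pi=\mathcal G$ for every causal $\pi$. The sequence of Theorem 4 deletes $m$ edges, reverses each of these at most once, and reverses exactly $r$ others. Read it backward. A covered edge is still covered after it is reversed, and neither an addition nor a covered reversal creates an independence. □

Adjacent exchanges are a familiar tool. Matzkevich and Abramson (1993) and Peña (2011) use them to move a DAG toward a prescribed ordering, and Peña obtains another proof of Corollary 5 in this way. Solus, Wang and Uhler (2021) use Corollary 5 to justify a search over orderings. Our algorithm moves from the independence map toward the generative DAG, and it is the rule in Step 4 that accommodates hidden variables.

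## 4. The Causal Soundness of Greedy Search

GES starts from the empty graph. In its first phase, it repeatedly moves to the best class that can be reached by adding one edge to a member of the current class, until the score stops improving. Its second phase does the same with deletions. We assume that the score is BIC or a Bayesian criterion of the kind considered by Chickering (2002), and we make the faithfulness assumption that underlies FCI.

**Assumption 1** *The records are iid samples from a distribution $p$ over $\mathbf O$, either positive multinomial or nonsingular Gaussian, whose conditional independences are exactly the observed independences of $\mathcal G$.*

**Proposition 6 (Chickering, 2002, Section 4.3; Chickering and Meek, 2002)** *Under Assumption 1, with probability tending to one as the sample grows, GES returns a class that is minimal for $\mathcal G$.*

All of our results hold for every minimal class. They therefore apply to GES, and also to exact maximization of a consistent score.

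### 4.1 Correctness of the Arrowheads

**Theorem 7** *Let $\mathcal E$ be minimal for $\mathcal G$, and let $\mathcal P$ be its completed PDAG.*

1. *$\mathcal E$ contains $\mathcal G_\pi$ for some causal ordering $\pi$.*
2. *If $X,Y\in\mathbf O$ and $X$ is a cause of $Y$, then $\mathcal P$ has a semi-directed path from $X$ to $Y$.*
3. *If $\mathcal P$ contains $X\to Y$, then $Y\notin\mathbf{An}(\{X\}\cup\mathbf S)$.*

**Proof:** Apply Theorem 4 to a member of $\mathcal E$. The first deletion in the sequence would be made from a member of $\mathcal E$, contrary to minimality. Hence the sequence contains only covered reversals, which proves Part 1.

Let $\mathbf O_S=\mathbf O\cap\mathbf{An}(\mathbf S)$. This set is an initial segment of $\pi$, and we claim that all edges inside it are reversible. Let $X$ and $X'$ be parents in $\mathcal G_\pi$ of a node $Y\in\mathbf O_S$, with $X$ before $X'$. The graph $\mathcal M(\mathbf A)$ is the same for all $\mathbf A\subseteq\mathbf O_S$. Joining the paths that link $X$ and $X'$ to $Y$ gives a path from $X$ to $X'$ whose interior avoids $\mathbf{Pre}_Y\cup\mathbf S$. Thus $X$ is a parent of $X'$, and so the subgraph on $\mathbf O_S$ is perfectly oriented. No edge enters $\mathbf O_S$, so substituting any other perfect orientation preserves acyclicity and all v-structures. The claim follows from Lemma 2(4).

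For Part 2 it suffices to treat a direct cause $X$ of $Y$. These nodes are linked in every set that contains both, so they are adjacent in $\mathcal G_\pi$. If $Y\in\mathbf O_S$, then $X\in\mathbf O_S$ and the edge is reversible. Otherwise $X$ precedes $Y$, because $X$ is not misplaced. In either case $\mathcal P$ contains $X\to Y$ or $X-Y$.

For Part 3, the claim shows that a node of $\mathbf O_S$ has no compelled parent, so $Y\notin\mathbf{An}(\mathbf S)$. If $Y$ were a cause of $X$, then Part 2 would give a semi-directed cycle through $X\to Y$, contrary to Lemma 2(1). □

Part 3 is the meaning of an arrowhead in an ancestral graph (Richardson and Spirtes, 2002). It holds for all compelled edges, including those present only because of confounding and those oriented by propagation from such edges.

### 4.2 Locality and Global Optimality

For the remainder of the main text we assume that $\mathbf S=\emptyset$.

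The *districts* of a set $\mathbf A\subseteq\mathbf O$ are the connected components of the graph on $\mathbf A$ that joins confounded pairs. Let $\mathbf{DC}(\mathbf A)$ be the set of direct causes of members of $\mathbf A$. Given a causal ordering, let $\mathbf T_Y$ be the district of $\mathbf{Pre}_Y\cup\{Y\}$ that contains $Y$. The next lemma goes back to Tian and Pearl (2002) and Richardson (2003); we include a proof in Appendix B.

**Lemma 8** *If $\pi$ is causal, then in $\mathcal G_\pi$ we have $\mathbf{Fa}_Y=\mathbf T_Y\cup\mathbf{DC}(\mathbf T_Y)$. In particular, $\mathbf{Fa}_Z\subseteq\mathbf{Pa}_Y$ for every $Z\in\mathbf T_Y\setminus\{Y\}$.*

Lemma 8 describes the DAG that would be learned by someone who already knew a causal ordering. Theorem 7 shows that GES finds the class of such a DAG without that knowledge.

**Theorem 9** *Let $\mathcal E$ be minimal for $\mathcal G$, and let $\mathcal H=\mathcal G_\pi\in\mathcal E$ with $\pi$ causal.*

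1. *If $Y$ is confounded with no other node, then its parents in $\mathcal H$ are exactly its direct causes.*
2. *Adding the edges of $\mathcal H$ to $\mathcal G$ gives a DAG whose observed independences are exactly those of $\mathcal E$.*
3. *Let $\mathcal F$ be any DAG over $\mathbf O$ with $\mathcal G\le\mathcal F$. Every family of every member of $\mathcal E$ is contained in a family of $\mathcal F$.*

**Proof:** Part 1 is the case $\mathbf T_Y=\{Y\}$ of Lemma 8.

For Part 2, call the enlarged graph $\mathcal G'$. Along any directed path of $\mathcal G'$, the observed nodes appear in the order $\pi$. Thus $\mathcal G'$ is acyclic and $\pi$ is causal for it. The sets $\mathbf L_Z$, and hence the sets $\mathbf T_Y$, are unchanged, while the direct causes of $Z$ become $\mathbf{Pa}^{\mathcal H}_Z$. By Lemma 8, the family of $Y$ in $\mathcal G'_\pi$ is
$$\bigcup_{Z\in\mathbf T_Y}\mathbf{Fa}^{\mathcal H}_Z=\mathbf{Fa}^{\mathcal H}_Y .$$
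Therefore $\mathcal G'_\pi=\mathcal H$, and $\mathcal G'\le\mathcal H$. Conversely, $\mathcal H$ is a subgraph of $\mathcal G'$, so every observed independence of $\mathcal G'$ is a d-separation of $\mathcal H$.

For Part 3, let $\mathrm{Sub}(\mathcal F)$ be the collection of all subsets of families of $\mathcal F$. A deletion can only shrink this collection. A covered reversal leaves it unchanged, because the larger of the two affected families is the same set before and after, and it contains the smaller. For any causal ordering $\sigma$, Lemma 8 shows that $\mathrm{Sub}(\mathcal G_\sigma)$ consists of the subsets of the sets $\mathbf T\cup\mathbf{DC}(\mathbf T)$, where $\mathbf T$ ranges over the districts of $\mathbf O$. Indeed, each family lies in such a set, and the last node of $\mathbf T$ has that entire set as its family. This collection does not depend on $\sigma$. Applying Theorem 4 to $\mathcal F$ now gives
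$$\mathrm{Sub}(\mathcal F)\supseteq\mathrm{Sub}(\mathcal G_\sigma)=\mathrm{Sub}(\mathcal H),$$
and the last collection is common to all members of $\mathcal E$. □

By Part 3, GES minimizes the size of the largest parent set over all Bayesian networks that can represent $p$. It also minimizes the size of the largest probability table. Its moral graph is a subgraph of the moral graph of every such network, so it minimizes treewidth as well. These are global optima, although minimizing the total number of parameters is NP-hard.

The next result shows that the information missed by GES can be found inside the families that it returns.

**Corollary 10** *Let $\mathcal H$ be any member of a minimal class. Suppose that $X$ and $Y$ are adjacent in $\mathcal H$ but are separated in $\mathcal G$ by some subset of $\mathbf O$. Then $X\perp_{\mathcal G}Y\mid\mathbf C$ for a set $\mathbf C$ such that $\{X,Y\}\cup\mathbf C$ lies in one family of $\mathcal H$.*

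**Proof:** Because $\mathrm{Sub}(\mathcal H)$ is common to the class, we may assume that $\mathcal H=\mathcal G_\pi$ with $\pi$ causal, and that $X$ precedes $Y$. Let $\mathbf A=\mathbf O\cap\mathbf{An}(\{X,Y\})$, and let $\mathbf C$ be the set of nodes linked to $Y$ in $\mathbf A$. Each linking path has only hidden interior nodes, and it persists in $\mathcal M(\mathbf B)$ for every $\mathbf B\supseteq\{X,Y\}$. It follows that $X\notin\mathbf C$, for otherwise no set could separate $X$ from $Y$. Taking $\mathbf B=\mathbf{Pre}_Y\cup\{Y\}$, which contains $\mathbf A$, shows that $\mathbf C\subseteq\mathbf{Pa}^{\mathcal H}_Y$. Finally, $\mathcal M(\{X,Y\}\cup\mathbf C)=\mathcal M(\mathbf A)$, and on any path from $Y$ to $X$ in this graph the first observed node after $Y$ belongs to $\mathbf C$. □

Suppose that the output has $n$ nodes and at most $k$ parents per node. Its non-adjacent pairs already have known separating sets. By Corollary 10, at most $n\binom{k+1}{2}2^{k-1}$ further tests, each conditioning on fewer than $k$ variables, find a separating set for every other separable pair. The orientation rules of FCI (Zhang, 2008a) then yield the true partial ancestral graph.

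### 4.3 Discussion

Part 2 of Theorem 9 says that GES behaves as though it had recovered the exact independence model of a causal system with some extra edges. The true system is the special case in which those edges have no influence. Thus any identification formula that is valid for all causal DAGs with the independences of the output, hidden variables allowed, is valid for the true system.

Elidan, Lotner, Friedman and Koller (2000) propose to detect hidden variables by looking for the dense patterns that they induce in a correctly ordered network. Theorem 7 shows that these patterns appear in every minimal class.

Parts 2 and 3 of Theorem 7 extend to feedback systems that are faithful in the sense of $\sigma$-separation. Mooij and Claassen (2020) show that, for any directed mixed graph in which $X$ is an ancestor of $Y$, there is an acyclic one that retains this relation and whose d-separations are the $\sigma$-separations of the original. Replacing its bidirected edges by hidden parents gives a generative DAG to which the theorem applies.

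## 5. Reading the Completed PDAG

A user sees the class $\mathcal E$ and does not see $\mathcal G$. We say that $\mathcal G$ *explains* $\mathcal E$ if $\mathcal E$ is minimal for $\mathcal G$. In this section we determine which causal statements hold in every explanation. The answers depend on a weakening of the notion of a covered edge.

**Definition 11** *In a DAG or a completed PDAG, there is a* nested edge from $Z$ to $Y$ *if the graph contains $Z\to Y$ or $Z-Y$, and $\mathbf{Pa}_Z\subseteq\mathbf{Pa}_Y$.*

By Lemma 2(2), an undirected edge is nested in both directions. In a DAG, the edges that are not nested are the *visible* edges of Zhang (2008b).

**Theorem 12** *Let $\mathcal E$ be any equivalence class, with completed PDAG $\mathcal P$, and let $X$ and $Y$ be distinct nodes.*

1. *$X$ is a cause of $Y$ in some explanation of $\mathcal E$ if and only if $\mathcal P$ has a semi-directed path from $X$ to $Y$.*
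2. *$X$ and $Y$ are confounded in some explanation if and only if they are joined by a nested edge of $\mathcal P$.*
3. *$X$ is a direct cause of $Y$ in every explanation if and only if $\mathcal P$ contains $X\to Y$ and has no nested edge to $Y$ from a node $Z$ with $X\in\mathbf{Fa}^{\mathcal P}_Z$.*

For causal effects we take all variables to have finitely many states, at least two each. A *causal model* consists of $\mathcal G$ and a conditional probability table for each node. The intervention $do(\mathbf x)$ removes the tables of the nodes in $\mathbf X$ and fixes their values. A path from $\mathbf X$ is *proper* if only its first node is in $\mathbf X$.

**Theorem 13** *Let $\mathbf X$ and $\mathbf Y$ be disjoint nonempty subsets of $\mathbf O$. Suppose that no proper semi-directed path from $\mathbf X$ to $\mathbf Y$ in $\mathcal P$ begins with a nested edge. Then for every causal model whose DAG explains $\mathcal E$ and whose observed distribution $p$ is positive, and for every $\mathcal H\in\mathcal E$,*
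$$p(\mathbf y\mid do(\mathbf x))=\sum_{\mathbf O\setminus(\mathbf X\cup\mathbf Y)}\ \prod_{Z\in\mathbf O\setminus\mathbf X}p\bigl(z\mid\mathbf{pa}^{\mathcal H}_Z\bigr).\tag{1}$$
*If such a path does exist, then there are two causal models that disagree on $p(\mathbf y\mid do(\mathbf x))$ for some $\mathbf x$ and $\mathbf y$, although both satisfy Assumption 1 with the same $p$ and both have $\mathcal E$ as their only minimal class.*

Equation 1 is what one would compute by taking the learned network at face value. The two theorems are proved in Appendix B and summarized in Table 1.

*Table 1: Necessary and sufficient conditions for a conclusion to hold in every explanation of the output.*

| Conclusion | Test on the completed PDAG |
|---|---|
| $X$ is not a cause of $Y$ | No semi-directed path leads from $X$ to $Y$ |
| $X$ and $Y$ are not confounded | No nested edge joins $X$ and $Y$ |
| $X$ is a direct cause of $Y$ | $X\to Y$ is present, and no nested edge leads to $Y$ from $X$ or from a child of $X$ |
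| Equation 1 is the true effect | No proper semi-directed path from $\mathbf X$ to $\mathbf Y$ begins with a nested edge |

The last test has the form of the amenability condition of Perković, Textor, Kalisch and Maathuis (2018). That work, like the identification algorithm of Jaber, Zhang and Bareinboim (2019), starts from a graph that represents the true equivalence class. Here the graph may have spurious edges and may miss true independences.

## 6. Examples

Let $\mathcal G$ consist of $A\to X\leftarrow B$ and $X\to C\leftarrow U\to Y\leftarrow D$, with $U$ hidden. By Lemma 8, the causal orderings give two DAGs, according to whether $C$ precedes $Y$. Neither skeleton contains the other, so by Theorem 4 both classes are minimal, and there are no others. In the first, all edges are compelled:
$$A\to X\leftarrow B,\qquad X\to C,\qquad X\to Y,\qquad C\to Y,\qquad D\to Y .$$
Neither $X\to Y$ nor $C\to Y$ is causal, and Table 1 certifies neither, because $C\to Y$ is nested. The table does certify that $X$ is an unconfounded direct cause of $C$. It also certifies the effect of $X$ on $Y$. Equation 1 correctly gives no effect, because the contributions of the two spurious routes cancel.

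These guarantees are not shared by every algorithm that is consistent for fully observed DAGs. Let $\mathcal G$ consist of $W\to X\to Y$ and $X\leftarrow U_1\to Z\leftarrow U_2\to Y$, with $U_1$ and $U_2$ hidden. The observed independences are $W\perp Z$ and $W\perp Y\mid X$. The PC algorithm (Spirtes et al., 2000) returns
$$W\to X\leftarrow Z,\qquad X\to Y\leftarrow Z .$$
The edge $X\to Y$ is not nested in this graph. Yet Equation 1 applied to it adjusts for the collider $Z$, and is in general wrong.

GES returns one of two classes, each of which represents one of the two independences. Both leave $X-Y$ undirected, so GES makes no claim about the effect. FCI does orient this edge, which shows that GES alone can be less informative. The tests following Corollary 10 recover the difference.

## 7. Conclusion

We have extended Meek's Conjecture to generative DAGs with hidden and selection variables, and used the extension to answer the question left open by Chickering (2002). In the large-sample limit, every class that GES can return contains a causally ordered DAG, and all of its arrowheads are correct. Without selection, the class has the smallest possible maximal families, and Table 1 gives exact tests for drawing causal conclusions from it.

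The results are asymptotic and rely on faithfulness. With finite data, a penalized score omits weak edges, and the output may fail to be an independence map. It would be useful to bound the error in Equation 1 in terms of the dependence that has been omitted. It would also be useful to extend Section 5 to selected samples.

## Appendix A: Detailed Proof of Theorem 4

In this appendix $\mathbf S$ is arbitrary. We first give a condition under which an edge between consecutive nodes is covered.

**Lemma 14** *Let $W$ immediately precede $Y$ in $\pi$, and let $\mathbf B=\mathbf{Pre}_W$. Suppose that*
$$Y\in\mathbf{An}(\mathbf B\cup\{W\}\cup\mathbf S)\qquad\text{and}\qquad W\notin\mathbf{An}(\mathbf B\cup\{Y\}\cup\mathbf S).\tag{2}$$
*If $\mathcal G_\pi$ contains $W\to Y$, then this edge is covered.*

**Proof:** By the first condition, $\mathcal M(\mathbf B\cup\{W\})$ and $\mathcal M(\mathbf B\cup\{W,Y\})$ are the same graph $\mathcal M$. Call a path in $\mathcal M$ *free* if its interior avoids $\mathbf B\cup\mathbf S$. For $X\in\mathbf B$, the definition of $\mathcal G_\pi$ says that:

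- $X$ is a parent of $W$ if and only if a free path joins $X$ to $W$;
- $X$ is a parent of $Y$ if and only if a free path that avoids $W$ joins $X$ to $Y$.

By the second condition and acyclicity, $W$ has no child in $\mathcal G$ among the nodes of $\mathcal M$. Its neighbors in $\mathcal M$ are therefore its parents in $\mathcal G$, and these are pairwise adjacent in $\mathcal M$. Any path through $W$ can thus bypass $W$, so the words "that avoids $W$" may be dropped from the second statement.

Because $\mathcal G_\pi$ contains $W\to Y$, a free path joins $W$ to $Y$. Neither node is in $\mathbf B\cup\mathbf S$. Appending this path shows that $X$ has a free path to $W$ if and only if it has a free path to $Y$. Hence $W$ and $Y$ have the same parents in $\mathbf B$. □

**Lemma 15** *The nodes $W$ and $Y$ chosen in Step 4 of* SORT-CAUSES *satisfy (2).*

**Proof:** Let $\mathbf B=\mathbf{Pre}_W$. Because $Y$ is misplaced, there is a node $Z\in\mathbf B\cup\{W\}$ with $Z\notin\mathbf{An}(\mathbf S)$ and $Y\in\mathbf{An}(\{Z\}\cup\mathbf S)$. This gives the first condition. For the second, we use the fact that $W$ is not misplaced.

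First, $W\notin\mathbf{An}(\mathbf S)$. This is immediate if $W=Z$. Otherwise $Z$ precedes $W$, and $W\in\mathbf{An}(\mathbf S)$ would make $W$ misplaced.

Second, $W\notin\mathbf{An}(\mathbf B)$. A descendant of $W$ in $\mathbf B$ would lie outside $\mathbf{An}(\mathbf S)$, as $W$ does, and so would make $W$ misplaced.

Finally, if $W$ were a cause of $Y$, then it would be a cause of $Z$ or of a selection node. This is excluded by the preceding two statements, together with acyclicity when $Z=W$. □

**Proof of Theorem 4:** We show that whenever Step 2 begins, $\mathcal H$ is an independence map whose edges point forward in $\pi$. This is true initially. By Lemma 1, $\mathcal H$ then contains $\mathcal G_\pi$, each deletion leaves an independence map, and Step 2 ends with $\mathcal H=\mathcal G_\pi$. By Lemmas 14 and 15, any edge reversed in Step 5 is covered, so the result is an equivalent DAG. After Step 6 all edges again point forward. This establishes Properties 1 and 2.

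It remains to prove termination and Property 3. Whether a node is misplaced depends only on the set of nodes before it. After an exchange, the nodes of $\mathbf B$ are still not misplaced, and by (2) neither is $W$. The nodes that $Y$ passed earlier keep their sets of predecessors. The algorithm therefore continues to move the same node $Y$ to the left until it is no longer misplaced. At that point there is no misplaced node up to and including the position from which $Y$ started.

The next node to be chosen, if there is one, lies to the right of that position. Thus each node moves left during at most one such run, and it passes only nodes that preceded it in the initial ordering. Each pair is exchanged at most once. Hence no edge is reversed twice, and the algorithm stops with $\pi$ causal and $\mathcal H=\mathcal G_\pi$. □

## Appendix B: Proofs for Districts and Causal Conclusions

Throughout this appendix $\mathbf S=\emptyset$.

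### B.1 Preliminary Results

For $\mathbf A\subseteq\mathbf O$, let $\overline{\mathbf A}=\mathbf A\cup\bigcup_{Z\in\mathbf A}\mathbf L_Z$. Two facts are immediate from the definitions.

**(F1)** Every hidden parent of a node of $\overline{\mathbf A}$ is in $\overline{\mathbf A}$, and every observed parent is in $\mathbf{DC}(\mathbf A)$.

**(F2)** As $\mathbf T$ ranges over the districts of $\mathbf A$, the sets $\overline{\mathbf T}$ partition $\overline{\mathbf A}$.

**Proof of Lemma 8:** Let $\mathbf A=\mathbf{Pre}_Y\cup\{Y\}$ and $\mathbf T=\mathbf T_Y$. Because $\pi$ is causal, $\mathbf{An}(\mathbf A)=\overline{\mathbf A}$, and $Y$ has no child in this set. The parents of $Y$ in $\mathcal G_\pi$ are therefore the observed nodes joined to $Y$ in $\mathcal M(\mathbf A)$ by a path with only hidden interior nodes.

Let $V$ be $Y$ or a hidden node of $\overline{\mathbf T}$. By (F1) and (F2), all children of $V$ in $\overline{\mathbf A}$ lie in $\overline{\mathbf T}$. Every neighbor of $V$ in $\mathcal M(\mathbf A)$ thus belongs to the $\mathcal G$-family of a node of $\overline{\mathbf T}$. By (F1), that neighbor is a hidden node of $\overline{\mathbf T}$ or a member of $\mathbf T\cup\mathbf{DC}(\mathbf T)$. Induction along a linking path gives $\mathbf{Fa}_Y\subseteq\mathbf T\cup\mathbf{DC}(\mathbf T)$.

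For the reverse inclusion, if $\mathbf L_Y=\emptyset$, then $\mathbf T=\{Y\}$ and the direct causes of $Y$ are its parents in $\mathcal G$, so there is nothing more to prove. Otherwise $\mathbf L_Z\neq\emptyset$ for all $Z\in\mathbf T$. Each $\mathbf L_Z$ is connected in $\mathcal M(\mathbf A)$, because its nodes have paths within $\mathbf L_Z$ to hidden parents of $Z$, and these parents are pairwise adjacent. The set $\mathbf L_Z$ is adjacent to $Z$. It is also adjacent to every direct cause of $Z$, since such a node is a parent of a node of $\mathbf L_Z$ or shares the child $Z$ with one. Because $\mathbf T$ is a district, the union of these sets is connected. It therefore links $Y$ to every other node of $\mathbf T\cup\mathbf{DC}(\mathbf T)$.

Finally, if $Z\in\mathbf T_Y\setminus\{Y\}$, then $\mathbf T_Z\subseteq\mathbf T_Y$. Hence $\mathbf{Fa}_Z\subseteq\mathbf{Fa}_Y$, and every node of $\mathbf{Fa}_Z$ precedes $Y$. □

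The next two lemmas pass between a completed PDAG and the members of its class.

**Lemma 16** *If $Z\to Y$ is nested in some member of $\mathcal E$, then $\mathcal P$ has a nested edge from $Z$ to $Y$. Conversely, if $\mathcal P$ has a nested edge from $Z$ to $Y$, then some member $\mathcal H$ satisfies*
$$\mathbf{Pa}^{\mathcal H}_Z=\mathbf{Pa}^{\mathcal P}_Z\qquad\text{and}\qquad\mathbf{Pa}^{\mathcal H}_Y=\mathbf{Pa}^{\mathcal P}_Y\cup\{Z\},$$
*so that $Z\to Y$ is nested in $\mathcal H$.*

**Proof:** For the first statement, a reversible edge is nested in $\mathcal P$ by Lemma 2(2). Suppose that $Z\to Y$ is compelled. Each compelled parent of $Z$ is adjacent to $Y$, and by acyclicity it is a parent of $Y$ in every member.

For the converse, use Lemma 2(3) and 2(4). If the edge is undirected, orient its component by an ordering that starts with $Z,Y$. If it is directed, then $Z$ and $Y$ lie in different components by Lemma 2(1). Orient these by orderings that start with $Z$ and with $Y$, respectively. □

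**Lemma 17** *Let $W_1,\dots,W_r$, with $r\ge2$, be a shortest semi-directed path from $W_1$ to $W_r$ in $\mathcal P$ among those that avoid a given set. The path is directed in every member of $\mathcal E$ that contains $W_1\to W_2$.*

**Proof:** The path has no chord, since a forward or undirected chord would shorten it and a backward chord would violate Lemma 2(1). If the member directed some edge of the path backward, then the first such edge would form a v-structure with the edge before it. It would then be directed backward in $\mathcal P$, which is impossible. □

We now construct the explanations needed for the converse statements. The construction is related to the edge-mark changes of Zhang and Spirtes (2005).

**Lemma 18** *Let $Z\to Y$ be nested in a DAG $\mathcal H$ over $\mathbf O$. Let $\mathcal G$ be obtained by adding a hidden node $U$ and the edges $Z\leftarrow U\to Y$, and then, optionally, deleting the edge $X\to Y$ for one node $X\in\mathbf{Fa}^{\mathcal H}_Z$. Then the observed independences of $\mathcal G$ are exactly the d-separations of $\mathcal H$.*

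**Proof:** Consider a separation statement involving the nodes $\mathbf A\subseteq\mathbf O$. Let $\mathcal K$ be the moral graph of the subgraph of $\mathcal H$ induced by $\mathbf A$ and its ancestors in $\mathcal H$. Let $\mathcal K'$ be obtained from $\mathcal M(\mathbf A)$ by making the neighbors of $U$ pairwise adjacent and removing $U$, if it is present. This operation preserves separation among observed nodes, so it suffices to compare $\mathcal K$ with $\mathcal K'$.

Suppose that the two graphs have the same nodes. If $Y$ is among them, then so is $Z$, and the neighbors of $U$ are exactly $\mathbf{Fa}^{\mathcal H}_Y$. This remains true after the optional deletion, because $X\in\mathbf{Fa}^{\mathcal H}_Z\subseteq\mathbf{Fa}^{\mathcal H}_Y$. If $Z$ is present and $Y$ is not, then the neighbors of $U$ are $\mathbf{Fa}^{\mathcal H}_Z$. If neither is present, then neither is $U$. In each case $\mathcal K'=\mathcal K$.

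Suppose that the node sets differ. Deleting $X\to Y$ with $X\neq Z$ changes no ancestral relation, because $X\to Z\to Y$ remains. The deleted edge must therefore be $Z\to Y$. Every parent of $Z$ in $\mathcal H$ is still a parent of $Y$, so the only ancestor lost is $Z$. It follows that $Z\notin\mathbf A$ and that $Y$ is the only child of $Z$ in $\mathcal H$ among the nodes of $\mathcal K$. The neighbors of $Z$ in $\mathcal K$ then form the clique $\mathbf{Fa}^{\mathcal H}_Y\setminus\{Z\}$, and $\mathcal K'$ is $\mathcal K$ with $Z$ removed. Any path through $Z$ can bypass it, so the statement has the same truth value in both graphs. □

If the observed independences of $\mathcal G$ are exactly the d-separations of some $\mathcal H\in\mathcal E$, then $\mathcal G$ and $\mathcal H$ have the same minimal classes. By Theorem 7(1), applied with $\mathcal H$ as the generative DAG, the only such class is $\mathcal E$. Thus $\mathcal E$ is explained by each of its members and by each DAG built from a member as in Lemma 18.

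### B.2 Causes and Confounding

**Proof of Theorem 12:**

*Part 1.* Necessity is Theorem 7(2). Conversely, take a shortest semi-directed path from $X$ to $Y$. By Lemma 2, there is a member in which all parents of $X$ are compelled. By Lemma 17, the path is directed in this member, which explains $\mathcal E$.

*Part 2.* Suppose that $X$ and $Y$ are confounded in an explanation $\mathcal G$. Take $\mathcal G_\pi\in\mathcal E$ with $\pi$ causal, and assume without loss of generality that $X$ precedes $Y$. Then $X\in\mathbf T_Y$, so $X\to Y$ is nested in $\mathcal G_\pi$ by Lemma 8. By Lemma 16, the edge is nested in $\mathcal P$. The converse follows from Lemmas 16 and 18.

*Part 3.* Suppose that the condition holds, and that $X$ is not a direct cause of $Y$ in some explanation $\mathcal G$. Take $\mathcal H=\mathcal G_\pi\in\mathcal E$ with $\pi$ causal. Because $X\in\mathbf{Pa}^{\mathcal H}_Y$, Lemma 8 gives a node $Z\in\mathbf T_Y\setminus\{Y\}$ such that $X=Z$ or $X$ is a direct cause of $Z$. Thus $X\in\mathbf{Fa}^{\mathcal H}_Z$, and by Lemmas 8 and 16, $\mathcal P$ has a nested edge from $Z$ to $Y$. The condition excludes $X\in\mathbf{Fa}^{\mathcal P}_Z$, so $\mathcal P$ contains $X-Z$. But then
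$$\mathbf{Pa}^{\mathcal P}_X=\mathbf{Pa}^{\mathcal P}_Z\subseteq\mathbf{Pa}^{\mathcal P}_Y .$$
Hence $X\to Y$ is itself nested, which the condition also excludes.

Conversely, if $\mathcal P$ does not contain $X\to Y$, then some member lacks this edge, and $X$ is not a direct cause of $Y$ in that explanation. If $\mathcal P$ has a nested edge from $Z$ to $Y$ with $X\in\mathbf{Fa}^{\mathcal P}_Z$, take the member given by Lemma 16 and apply Lemma 18, deleting $X\to Y$. □

### B.3 Causal Effects

**Proof of Theorem 13:** Suppose first that there is no path of the stated kind. For $\mathcal H\in\mathcal E$, let $\mathbf D(\mathcal H)$ consist of $\mathbf Y$ and its ancestors in the subgraph of $\mathcal H$ induced by $\mathbf O\setminus\mathbf X$. Lemma 16 implies that, for every member $\mathcal H$,
$$\text{no nested edge of }\mathcal H\text{ leads from }\mathbf X\text{ to }\mathbf D(\mathcal H).\tag{3}$$
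Summing out the other nodes in reverse topological order reduces the right side of Equation 1 to
$$\sum_{\mathbf D(\mathcal H)\setminus\mathbf Y}\ \prod_{Z\in\mathbf D(\mathcal H)}p\bigl(z\mid\mathbf{pa}^{\mathcal H}_Z\bigr).\tag{4}$$

We begin by showing that this value is the same for all members. It suffices to consider one covered reversal. If both endpoints are in $\mathbf X$, then no factor of Equation 1 changes. If neither is, then the product of their two factors is unchanged. Otherwise the endpoints are $X\in\mathbf X$ and $W\notin\mathbf X$, and the two DAGs have the same set $\mathbf D$. A covered edge is nested, so (3), applied to the DAG that contains $X\to W$, gives $W\notin\mathbf D$. Hence no factor of (4) changes.

By Theorem 7 we may now take $\mathcal H=\mathcal G_\pi$ with $\pi$ causal. Write $\mathbf D=\mathbf D(\mathcal H)$. We use the district factorization of Tian and Pearl (2002). For $\mathbf A\subseteq\mathbf O$, let $Q[\mathbf A]$ be the product of the tables of the nodes of $\overline{\mathbf A}$, summed over the hidden variables in $\overline{\mathbf A}$, with $Q[\emptyset]=1$. By (F1) and (F2), $Q[\mathbf A]$ is a function of the observed variables, and it is the product of $Q[\mathbf T]$ over the districts $\mathbf T$ of $\mathbf A$.

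If $\mathbf A$ is an initial segment of $\pi$, then $\overline{\mathbf A}$ contains all of its own ancestors, so $Q[\mathbf A]=p(\mathbf a)$. For an observed node $W$, put $R=Q[\mathbf{Pre}_W\setminus\mathbf T_W]$. Then
$$p(\mathbf{pre}_W,w)=R\,Q[\mathbf T_W],\qquad p(\mathbf{pre}_W)=R\,Q[\mathbf T_W\setminus\{W\}].$$
Because $p$ is positive and $\mathcal H$ is an independence map, it follows that
$$Q[\mathbf T_W]=p\bigl(w\mid\mathbf{pa}^{\mathcal H}_W\bigr)\,Q[\mathbf T_W\setminus\{W\}].\tag{5}$$

Let $W\in\mathbf D$ and $Z\in\mathbf T_W\setminus\{W\}$. By Lemma 8, $Z\to W$ is a nested edge of $\mathcal H$. By (3) we have $Z\notin\mathbf X$, and therefore $Z\in\mathbf D$. Thus $\mathbf T_W$ is contained in $\mathbf D_W=\mathbf D\cap(\mathbf{Pre}_W\cup\{W\})$, and it is a district of that set. Multiplying Equation 5 by $Q[\mathbf D_W\setminus\mathbf T_W]$ gives
$$Q[\mathbf D_W]=p\bigl(w\mid\mathbf{pa}^{\mathcal H}_W\bigr)\,Q[\mathbf D_W\setminus\{W\}].$$
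Induction along $\pi$ yields
$$Q[\mathbf D]=\prod_{W\in\mathbf D}p\bigl(w\mid\mathbf{pa}^{\mathcal H}_W\bigr).$$

Direct causes are parents in $\mathcal H$, so $\mathbf{DC}(\mathbf D)\subseteq\mathbf D\cup\mathbf X$. By (F1), all parents in $\mathcal G$ of nodes of $\overline{\mathbf D}$ lie in $\overline{\mathbf D}\cup\mathbf X$. Hence $Q[\mathbf D]$, evaluated at $\mathbf x$, is the distribution of $\mathbf D$ under $do(\mathbf x)$. Summing over $\mathbf D\setminus\mathbf Y$ shows that (4) is the true effect.

Now suppose that a proper semi-directed path from $\mathbf X$ to $\mathbf Y$ begins with a nested edge from $X$ to $W$. Take the member $\mathcal H$ that Lemma 16 provides for this edge. Let $W=W_1,\dots,W_r$ be a shortest semi-directed path from $W$ to $\mathbf Y$ that avoids $\mathbf X$, where possibly $r=1$. If $r\geq2$, then $W_2$ is neither $X$ nor a compelled parent of $W$, so $\mathcal H$ contains $W_1\to W_2$. By Lemma 17, the path is directed in $\mathcal H$.

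Given tables $\boldsymbol\theta$ for $\mathcal H$, the first causal model is $(\mathcal H,\boldsymbol\theta)$. The second has a hidden variable $U=(U_{\mathbf a})$, with one independent coordinate for each configuration $\mathbf a$ of $\mathbf{Pa}^{\mathcal H}_X$, drawn from the corresponding row of the table of $X$. When its parents take the configuration $\mathbf a$, the node $X$ takes the value $U_{\mathbf a}$. The node $W$ uses its original table, with $U_{\mathbf a}$ substituted for the value of $X$. This is possible because $\mathbf{Pa}^{\mathcal H}_X\subseteq\mathbf{Pa}^{\mathcal H}_W$. All other tables are unchanged.

The two models have the same observed distribution. The DAG of the second is $\mathcal H$ with $X\to W$ replaced by $X\leftarrow U\to W$. By Lemma 18, its observed independences are those of $\mathcal H$.

Label two states of each observed variable $0$ and $1$, and fix an intervention on $\mathbf X$ that sets $X=1$. In each model, the resulting probability of $W_r=1$ is a polynomial in $\boldsymbol\theta$. These polynomials differ. To see this, let the table of $X$ always produce $0$. Let each $W_i$ equal $1$ if its predecessor on the path $X,W_1,\dots,W_r$ equals $1$, and let it equal $0$ otherwise. The probability is then one in the first model and zero in the second.

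The polynomials therefore differ for almost every $\boldsymbol\theta$. Almost every $\boldsymbol\theta$ also gives a positive distribution for which $\mathcal H$ is a perfect map (Meek, 1995). Any $\boldsymbol\theta$ with both properties gives the required pair of models. □
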